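# How small can the last block of the star algorithm be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star algorithm obtains a fast rate by attaching to a trained neural network a second network of the same size. We ask how small this last block can be. For ReLU networks with $p$ inputs, one fixed block with $p^2/2+O(p)$ weights gives excess squared risk $n^{-1}\operatorname{polylog}n$, whatever the size and depth of the trained network. The constant $1/2$ is optimal, even for estimators that retrain every weight and change the architecture. For classes with at most $s$ weights, the worst-case price of the fast rate is $(1+o(1))\min\{s,p^2/2\}$ additional weights. Counted in neurons, the smallest block that serves every class has size exactly $p+1$.

## 1 Introduction

A class of neural networks of fixed architecture is not convex, and empirical risk minimization over a non-convex class can have excess risk of order $n^{-1/2}$. Zinchenko and Lishudi [ZL22] address this with a version of Audibert's star algorithm [Aud07]. Their $Star_d$ procedure freezes $d$ trained networks, then trains one more network together with a layer of convex weights. For a fixed architecture the rate improves to $\log n/n$.

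The last block of $Star_d$ is a full copy of the architecture, so even for $d=1$ the predictor is twice as large as the networks it competes with. The proof needs this, because it moves from the frozen network towards an arbitrary competitor. We ask whether the fast rate itself needs it.

The *main results* are the following.

- The last block can be replaced by a block that depends only on the input dimension $p$. It has $p^2/2+O(p)$ weights or, in a second version, $p+1$ neurons. Optimization errors enter the bound additively, as for $Star_d$.
- No estimator can do with asymptotically fewer additional weights. If a fraction $\eta$ of them is missing, the minimax rate is no better than $n^{-1+\eta/35}$ in large dimension.
- Consequently, doubling the network is asymptotically optimal in the worst case up to $s\approx p^2/2$, and unnecessary beyond that size.
- No block with $p$ neurons gives the fast rate for every class.

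Section 2 reviews earlier work. Section 3 states the results, Section 4 describes the procedure, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Related work

### 2.1 Ensemble strategies

*Convex hulls.* Lee, Bartlett and Williamson [LBW98] studied the role of convexity in agnostic regression and proposed learning the convex hull, with a number of components that grows with the accuracy. Mendelson and Williamson [MW02] discuss a gap in their lower bound. Minimization over the whole convex hull is suboptimal for aggregation [LM09].

*Sparse aggregates.* The closest question to ours is due to Gaïffas and Lecué [GL11]. They asked how many dictionary elements an optimal aggregate must use, and found that the answer is two. We count weights and neurons, and allow the correction to come from outside the class.

*Boosting.* Adding a simple function to a frozen predictor is a boosting step. We analyze it by the averaging argument of greedy approximation [Jon92]. Local corrections made with spare neurons also appear in [LP26], where they give sup-norm bounds for least squares.

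### 2.2 Star algorithm

Liang, Rakhlin and Sridharan [LRS15] extended Audibert's analysis to infinite classes through a geometric inequality and offset Rademacher complexity. The paper [ZL22] adds several frozen networks and inexact minimization. Our upper bound follows the same scheme with a new geometric inequality. To our knowledge, $2s$ weights was the smallest size known to give the fast rate against networks with $s$ weights, and no lower bound was known for estimators of arbitrary architecture.

## 3 Theoretical results

We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)\in[0,1]^p\times[-1,1]$. The excess risk with respect to a class $\mathcal F$ is
$$\mathcal E(g)=\mathbb E(g-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f-Y)^2 .$$
Write $\widehat{\mathbb E}$ for the empirical mean. A *$\Delta$-minimizer* in a set is an element whose empirical risk is within $\Delta$ of the infimum over that set. Estimators and suprema are assumed measurable.

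Let $\sigma(x)=\max(x,0)$. As in [SH20, ZL22], the class $\mathcal F(L,\mathbf p,s)$ consists of the functions
$$W_L\sigma_{\mathbf v_L}\cdots W_1\sigma_{\mathbf v_1}W_0x,\qquad \sigma_{\mathbf v}(y)=(\sigma(y_i-v_i))_i,$$
with widths $\mathbf p=(p,p_1,\dots,p_L,1)$ and at most $s$ non-zero parameters, all in $[-1,1]$. We count shifts as weights.

The estimator is given more freedom. Let $\mathcal N_S$ be the set of functions computed by ReLU networks on any acyclic graph, with an affine output and at most $S$ non-zero weights of any magnitude. For a set $\mathcal W$ of functions, put
$$\mathcal R_n(\mathcal F,\mathcal W)=\inf_{\widehat f\in\mathcal W}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E(\widehat f).$$
The infimum is over all estimators with values in $\mathcal W$, and the supremum is over all distributions of $(X,Y)$.

We use two blocks. The *box block* $\mathcal B_\square$ consists of the functions
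$$a\,\sigma\Big(1-\sum_{i=1}^p\big[\sigma(y_i-c_i^+)+\sigma(c_i^--y_i)\big]\Big),\qquad y_i=\sigma\Big(\sum_{j\le i}T_{ij}x_j+c_i\Big),$$
with $|a|\le1$ and all other parameters arbitrary. Its first layer is triangular, and its number of weights is at most
$$\nu(p):=\tfrac12p(p+1)+7p+2 .$$
The *corner block* $\mathcal B_\triangle$ consists of the functions
$$a\,\sigma\Big(1-\sum_{j=1}^p\big[\ell_j(x)+\Lambda\sigma(-\ell_j(x))\big]\Big),$$
with $|a|\le1$, $\Lambda\ge1$ and $\ell_j$ affine. It has $p+1$ neurons. Both blocks take values in $[-1,1]$.

Let $\widehat g_1,\dots,\widehat g_d$ be $\Delta_1$-minimizers in $\mathcal F$. The *star estimator with last block $\mathcal B$* is a $\Delta_2$-minimizer $\widehat f$ in $\operatorname{conv}(\widehat g_1,\dots,\widehat g_d)+\mathcal B$.

**Theorem 3.1.** *For every non-empty $\mathcal F\subseteq\mathcal F(L,\mathbf p,s)$ and every distribution,*
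$$\mathbb E\,\mathcal E(\widehat f)\le \Delta_1+2\Delta_2+\begin{cases}C(\log n)^{p+1}/n,&\mathcal B=\mathcal B_\square,\\ C\log n/n,&\mathcal B=\mathcal B_\triangle,\end{cases}$$
*where $C$ depends only on $L,\mathbf p,s,d$.*

With $d=1$, therefore, $s+\nu(p)$ weights suffice. The next theorem shows that no method uses substantially fewer in general.

**Theorem 3.2.** *Let $2\le m\le p$, $L\ge3$, $p_1\ge m$, $p_2\ge2m$ and $s\ge\nu(m)+L-3$. If $S<m(m-1)$, there is $c>0$ such that for all large $n$*
$$\mathcal R_n\big(\mathcal F(L,\mathbf p,s),\mathcal N_S\big)\ge c\,n^{-1+\frac{m(m-1)-S}{17m^2}} .$$
*This holds even if $X$ is known to be uniform on the cube.*

For example, take $L=3$, $s=\nu(m)$ and $S\le(2-\eta)s$. Then $m(m-1)-S\ge\eta m^2/2-O(m)$, so for large $m$ the rate is no better than $n^{-1+\eta/35}$.

Define the *price of the fast rate* $\Gamma(s,p)$ as the least integer $k\ge0$ such that
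$$\mathcal R_n\big(\mathcal F(L,\mathbf p,s'),\mathcal N_{s'+k}\big)\le n^{-1+o(1)}$$
for every architecture with $p$ inputs and every $s'\le s$. Our main result determines this price.

**Corollary 3.3.** *Let $M=\min\{s,p^2/2\}$. Then, with an absolute implied constant,*
$$\Gamma(s,p)=M+O(\sqrt M).$$

The number $p^2/2$ is, to first order, the dimension of the space of ellipsoids in $\mathbb R^p$. For the upper bound, we cut the difference of two networks into polylogarithmically many pieces, each adapted to an ellipsoid, and show that correcting one piece is enough. For the lower bound, we place two thin bumps in generic orientations and show that a network must pay for both orientations in order to correlate with both.

The corner block is optimal as well. Let $\mathcal V_p$ be the set of ReLU networks on any acyclic graph with at most $p$ neurons and arbitrary weights.

**Theorem 3.4.** *For every $p\ge1$ there are networks $u,v\in\mathcal F(3,(p,p,2p,1,1),\nu(p))$ and $c>0$ such that for all large $n$*
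$$\mathcal R_n\big(\{u,v\},\ (\mathbb Ru\cup\mathbb Rv)+\mathcal V_p\big)\ge c\,n^{-3/4}.$$

## 4 Realization

The procedure makes as many optimization calls as $Star_d$.

> **Algorithm 1.** Star algorithm with a small last block
> 1. Train $\widehat g_1,\dots,\widehat g_d$ in $\mathcal F$ and freeze them.
> 2. Train convex weights $\lambda$ and one block $b\in\mathcal B$ on the squared loss of $\sum_i\lambda_i\widehat g_i+b$.
> 3. Return $\sum_i\lambda_i\widehat g_i+b$.

Both training steps use the same sample. The second needs only the predictions of the frozen networks, and its number of parameters does not depend on their size. We report no numerical experiments.

## 5 Discussion and limitations

The results concern the order in $n$ for a fixed architecture. The constant in Theorem 3.1 grows with the number of linear pieces of the networks, so at moderate sample sizes the full star may be better. The weights inside our blocks are not bounded by one, and we do not claim that the second step can be solved efficiently.

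The price $\Gamma$ is a worst case over architectures, and a particular class may be cheaper. Theorem 3.4 concerns a dictionary of two networks. We do not determine the exact exponents below the two thresholds.

The procedure has two interpretations.

*As a boosting step.* One round of boosting after empirical risk minimization gives the fast rate, and the same weak learner works for all ReLU architectures with $p$ inputs.

*As a compressed aggregate.* An optimal aggregate built from dictionary elements needs two of them [GL11]. For ReLU dictionaries, one element and $p+1$ neurons give the same order in $n$, up to a logarithm.

## A Proofs

Constants $c,C>0$ may depend on $L,\mathbf p,s,d,m,S$ and may change between lines. They never depend on $n$, on the sample, or on the small parameters $\delta,\tau$ below. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

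### A.1 The upper bound

We first write the direction from the frozen predictor to a competitor as the mean of a random block with a small second moment. The decomposition is of Whitney type, and its pieces are essentially the Macbeath regions of a simplex (see [BL88]).

**Lemma A.1 (Random blocks).** *Let $h=f-g$, where $f\in\mathcal F$ and $g$ is a convex combination of $d$ elements of $\mathcal F$. Fix the sample. There are a function $\widetilde h$ with $|\widetilde h-h|\le C/n$ and a random function $\phi$ with $\phi/A\in\mathcal B$ such that, at every sample point,*
$$\mathbb E_\phi\,\phi=\widetilde h,\qquad \mathbb E_\phi\,\phi^2\le A\widetilde h^2 .$$
*Here $A=C\ge1$ for $\mathcal B_\triangle$, and $A=C(\log n)^p\ge1$ for $\mathcal B_\square$.*

*Proof.* The function $h$ is $C$-Lipschitz and bounded by $C$ on $[-1,2]^p$. Split this cube according to the activation pattern and the sign of $h$, and triangulate each resulting polytope. This gives at most $C$ simplices with disjoint interiors, on each of which $h$ is affine and does not change sign. On one such simplex $\Sigma$, with vertices $v_0,\dots,v_p$ and barycentric coordinates $\lambda_0,\dots,\lambda_p$,
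$$h=\sum_i h(v_i)\lambda_i,\qquad |h|=\sum_i|h(v_i)|\lambda_i. \tag{1}$$

The points that have a barycentric coordinate below $2^{-K}$ in a simplex containing them have total volume at most $C2^{-K}$. Take $K=\lceil(p+1)\log_2n+C\rceil$. A union bound over a uniform $\zeta\in[0,1/n]^p$ gives a shift $\zeta$ for which no $X_j+\zeta$ is such a point. Put $\widetilde h=h(\cdot+\zeta)$. Both blocks are invariant under translation, so it suffices to represent $h$ at the shifted points.

*Corner block.* For large $\Lambda$, at all shifted points,
$$\lambda_i\mathbf 1_\Sigma=\sigma\Big(1-\sum_{j\ne i}[\lambda_j+\Lambda\sigma(-\lambda_j)]\Big).$$
Choose one of the $J\le C$ pairs $(\Sigma,i)$ uniformly and put $\phi=Jh(v_i)\lambda_i\mathbf 1_\Sigma$, realized by this formula. By (1), its mean is $h$ and its second moment is at most $Jh^2$.

*Box block.* Call $\{x:\ \alpha_i\le(Tx)_i\le\alpha_i'\ \forall i\}$ a triangular box if $T$ is lower triangular. On a finite set, its indicator agrees with an element of $\mathcal B_\square$. To see this, multiply $T$ and the thresholds by a large number, and choose the $c_i$ so that the first layer is active on the whole set.

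Take a smooth $\chi\ge0$ vanishing outside $(1/2,2)$, with $\sum_{k\in\mathbb Z}\chi(2^kt)=1$ for $t>0$. For a simplex $\Sigma$ and $\mathbf k\in\{0,\dots,K\}^{p+1}$, put
$$\mu_i=2^{k_i}\lambda_i,\qquad \chi_{\mathbf k}=\prod_i\chi(\mu_i),\qquad H=\sum_i|h(v_i)|2^{-k_i}.$$
The $\chi_{\mathbf k}$ vanish outside $\Sigma$ and sum to one at the shifted points in $\Sigma$. At every point some $\lambda_i$ is at least $1/(p+1)$, so at most $CK^p$ of the $\chi_{\mathbf k}$ are non-zero.

The quadratic form $x\mapsto\sum_i(\nabla\mu_i\cdot x)^2$ is positive definite, so it equals $|Tx|^2$ for a lower triangular $T$. In the coordinates $y=Tx$, every $\mu_i$ has gradient of norm at most one, and the support of $\chi_{\mathbf k}$ has diameter at most $C$. By (1), the derivatives of $h\chi_{\mathbf k}$ of order at most $p$ are bounded by $CH$.

Using a fixed smooth partition of unity in $y$, split $h\chi_{\mathbf k}$ into at most $C$ pieces $\varphi$. Each piece obeys the same derivative bounds and is supported in a coordinate cube $Q$ of diameter $1/4$ that meets the support of $\chi_{\mathbf k}$. On $Q$, all $\mu_i$ lie in $[1/4,9/4]$. Hence $Q$ lies in the interior of $\Sigma$, and $|h|\ge H/4$ on $Q$. Moreover, any point $x$ belongs to at most $C$ of these cubes, over all $\Sigma$ and $\mathbf k$.

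Let $\bar y$ be the upper corner of $Q$. For every $y$,
$$\varphi(y)=\int_Q\partial_1\cdots\partial_p\varphi(z)\,\mathbf 1\{z\le y\le\bar y\}\,dz .$$
Thus $\varphi$ is the mean of a random multiple of the indicator of a triangular box, and this random function is bounded by $C|h|\mathbf 1_Q$.

There are $J\le C(\log n)^p$ pieces in total. Choose one uniformly and multiply its random function by $J$. At the shifted points the result has mean $h$ and second moment at most $CJh^2$, and its amplitude is at most $CJ$. ∎

**Lemma A.2 (Geometric inequality).** *For every $f\in\mathcal F$,*
$$\widehat{\mathbb E}(f-Y)^2-\widehat{\mathbb E}(\widehat f-Y)^2\ge\frac{\|\widehat f-f\|_n^2}{12A}-\Delta_1-2\Delta_2-\frac Cn .$$

*Proof.* Write $\widehat f=\widehat g+\widehat b$, with $\widehat g$ in the convex hull and $\widehat b\in\mathcal B$. Put
$$h=f-\widehat g,\qquad \xi=Y-\widehat g,\qquad D=\|f-Y\|_n^2-\|\xi\|_n^2.$$
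Then $2\langle\xi,h\rangle_n=\|h\|_n^2-D$, and $D\ge-\Delta_1$ by convexity of the risk.

Let $G(b)=2\langle\xi,b\rangle_n-\|b\|_n^2$ be the gain from adding $b$, and let $G^*=\sup_{\mathcal B}G$. By the definition of $\widehat f$, we have $G(\widehat b)\ge G^*-\Delta_2$. Averaging over $b=\phi/(2A)$ from Lemma A.1 gives
$$G^*\ge\frac{\langle\xi,\widetilde h\rangle_n}{A}-\frac{\|\widetilde h\|_n^2}{4A}\ge\frac{\|h\|_n^2}{4A}-\frac D{2A}-\frac Cn .$$
Also $G^*\ge G(\widehat b/2)=G(\widehat b)/2+\|\widehat b\|_n^2/4$, so $\|\widehat b\|_n^2\le2G^*+2\Delta_2$.

Set $V=D+G^*+\Delta_1+\Delta_2+C/n$. The two estimates give $\|h\|_n^2\le4AV$ and $\|\widehat b\|_n^2\le2V$, so $\|\widehat f-f\|_n^2\le12AV$. The left side of the lemma equals $D+G(\widehat b)$, which is at least $V-\Delta_1-2\Delta_2-C/n$. ∎

**Proof of Theorem 3.1.** What remains is the offset argument of [LRS15]. All possible values of $\widehat f$ lie in a uniformly bounded class $\mathcal H$ of ReLU networks with one fixed architecture. Such a class has finite pseudodimension regardless of the size of the weights [BHLM19]. It therefore has empirical $L_1$ covers of radius $1/n$ and size at most $n^C$ [Hau95].

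Fix $f\in\mathcal F$ and put $\lambda=1/(12A)$. For $g\in\mathcal H$ let
$$\Phi_g=(g-Y)^2-(f-Y)^2+\tfrac\lambda2(g-f)^2,$$
so that $|\Phi_g|\le C_0|g-f|$. By Lemma A.2, the expected risk of $\widehat f$ exceeds the risk of $f$ by at most $\Delta_1+2\Delta_2+C/n$ plus
$$\mathbb E\sup_{g\in\mathcal H}\Big[(\mathbb E-\widehat{\mathbb E})\Phi_g-\tfrac\lambda2(\mathbb E+\widehat{\mathbb E})(g-f)^2\Big].$$
Symmetrization with Rademacher signs $\epsilon_i$ bounds this by
$$\frac2n\,\mathbb E\sup_{g\in\mathcal H}Z_g,\qquad Z_g=\sum_i\Big[\epsilon_i\Phi_g(X_i,Y_i)-\tfrac\lambda2(g-f)^2(X_i)\Big].$$
Passing to the cover changes $Z_g$ by at most $C$. For each $g$, we have $\mathbb E_\epsilon\exp(\lambda Z_g/C_0^2)\le1$. Hence $\mathbb E\sup_gZ_g\le CA\log n$. The bound is uniform in $f$, which proves the theorem. ∎

### A.2 Reduction of the lower bounds to correlations

From now on, norms and inner products are those of $L_2(\mathcal P_X)$.

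**Lemma A.3.** *Fix $\mathcal P_X$. Let $u,v\in\mathcal F$ have disjoint supports, be bounded by $1/2$, and have the same norm $\kappa$. Suppose that every $w\in\mathcal W$ satisfies*
$$\min\{|\langle w,u\rangle|,|\langle w,v\rangle|\}\le\beta\kappa\|w\|. \tag{2}$$
*If $\beta\le1/16$ and $n\beta^2\kappa^2\le2^{-11}$, then $\mathcal R_n(\mathcal F,\mathcal W)\ge\beta\kappa^2$.*

*Proof.* We use Le Cam's method, keeping track of possible negative excess risk. Let $\gamma=16\beta$, and let $Y\in\{-1,1\}$ have regression function
$$\eta_+=u+(1-\gamma)v\qquad\text{or}\qquad\eta_-=(1-\gamma)u+v.$$
Under $\eta_+$, comparison with $u$ gives $\mathcal E(w)\ge\kappa^2+\|w\|^2-2\langle w,\eta_+\rangle$. We minimize over $\|w\|$ in each of the two cases allowed by (2).

- If $|\langle w,u\rangle|\le\beta\kappa\|w\|$, then $\mathcal E(w)\ge\kappa^2[1-(1-\gamma+\beta)^2]\ge\kappa^2(\gamma-\beta)$.
- If $|\langle w,v\rangle|\le\beta\kappa\|w\|$, then $\mathcal E(w)\ge\kappa^2[1-(1+\beta)^2]\ge-3\beta\kappa^2$.

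The symmetric bounds hold under $\eta_-$. Let $\Omega$ be the event that the estimator falls in the first case. Its two expected excess risks sum to at least
$$\kappa^2\big[\gamma\,(\mathbb P_+(\Omega)+\mathbb P_-(\Omega^c))-6\beta\big].$$
The Kullback–Leibler divergence between the two sample laws is at most $\frac43n\|\eta_+-\eta_-\|^2=\frac83n\gamma^2\kappa^2\le\frac13$. By Pinsker's inequality, the two probabilities sum to at least $1/2$. The two risks therefore sum to at least $2\beta\kappa^2$. ∎

### A.3 The number of weights

Let $X$ be uniform, and put $q=m(m-1)/2$ and $\Theta=[0,1/m]^q$. For $\theta\in\Theta$, let $T_\theta$ be the $m\times m$ lower triangular matrix with unit diagonal and entries $\theta$ below it. For small $\delta>0$, define a function of the first $m$ inputs by
$$u_\theta(x)=\sigma\Big(\delta^m-\sum_{i=1}^m\delta^{m-i}\,\big|(T_\theta(x-z))_i\big|\Big),\qquad z=(\tfrac14,\dots,\tfrac14).$$
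Define $v_\theta$ in the same way with centre $z'=(\frac12,\dots,\frac12)$. These are bumps with widths $\delta,\delta^2,\dots,\delta^m$.

They belong to the class of Theorem 3.2. The first layer computes $T_\theta x\ge0$. The second computes the two halves of each absolute value, and the third computes the outer $\sigma$. Each further layer copies the result with one weight. All parameters lie in $[-1,1]$, and there are at most $\nu(m)+L-3$ of them.

For small $\delta$, the supports of $u_\theta$ and $v_{\theta'}$ are disjoint and lie inside the cube. Since $\det T_\theta=1$, all bumps have the same norm $\kappa$, where
$$\kappa^2=c_m\,\delta^{2m+m(m+1)/2}.$$

The next lemma says that bumps with different orientations are nearly orthogonal. Its counting step is a quantitative relative of the Diaconis–Graham inequality between inversions and displacement [DG77].

**Lemma A.4.** *If $\Theta'\subset\Theta$ is $\delta$-separated in the maximum norm, then for every $\theta\in\Theta$*
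$$\sum_{\theta'\in\Theta'}\langle u_\theta,u_{\theta'}\rangle^2\le C\kappa^4\log^q(1/\delta).$$

*Proof.* For a matrix $B$, let $\psi(B)\ge1$ be the largest absolute value of a minor, counting the empty minor as $1$. We use two facts. First, $\psi(B)\le\prod_j\max\{1,s_j(B)\}$, where $s_j$ are the singular values. Second, changing the entries of $B$ by at most one changes $\psi(B)$ by at most a factor $C$, as one sees by expanding the minors.

Put $G=T_{\theta'}T_\theta^{-1}$, a unit lower triangular matrix with bounded entries. For $i>j$, let $Z_{ij}$ be an integer nearest to $G_{ij}/\delta$. The array $Z$ determines $\theta'$ up to $C\delta$, so it arises from at most $C$ points of $\Theta'$. Let $\psi_{i,j}$ be the value of $\psi$ on the block of $Z$ with rows $\ge i$ and columns $\le j$. It equals $1$ if the block is empty.

*Step 1: one inner product.* We show that
$$\langle u_\theta,u_{\theta'}\rangle\le C\kappa^2\prod_{k=1}^{m-1}\psi_{k+1,k}^{-1}. \tag{3}$$
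Let $D=\operatorname{diag}(\delta,\dots,\delta^m)$, and let $W$ be $D^{-1}$ stacked on $D^{-1}G$. In the coordinates $y=T_\theta(x-z)$, the two supports intersect inside $\{|Wy|\le2\}$. Hence
$$\langle u_\theta,u_{\theta'}\rangle\le C\delta^{2m}\Big/\prod_js_j(W).$$

For $0\le k<m$, let $W_k$ consist of the rows with index $>k$ of the identity matrix and of $G$. Then $|Wy|\ge\delta^{-k-1}|W_ky|$, so $\delta^ks_j(W)\ge s_j(W_k/\delta)$.

Write $[t]$ for the point of $[1,1/\delta]$ nearest to $t$. Every $t\ge1$ satisfies $t\ge\prod_{k=0}^{m-1}[\delta^kt]$. Since $s_j(W)\ge1$ and $s_j(W_k)\le C$,
$$\prod_js_j(W)\ge c\prod_{k=0}^{m-1}\prod_j\max\{1,s_j(W_k/\delta)\}\ge c\prod_{k=0}^{m-1}\psi(W_k/\delta).$$
Consider the minors of $W_k/\delta$ that use all $m-k$ identity rows and all columns with index $>k$. They give $\psi(W_k/\delta)\ge c\,\delta^{-(m-k)}\psi_{k+1,k}$. As $\sum_k(m-k)=m(m+1)/2$, inequality (3) follows.

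*Step 2: summation.* Put $\rho_{ij}=\psi_{i+1,j-1}/\psi_{i,j}\le1$. Telescoping along antidiagonals gives
$$\prod_{i>j}\rho_{ij}=\prod_{k=1}^{m-1}(\psi_{k+1,k}\,\psi_{k+2,k})^{-1}\ge\prod_{k=1}^{m-1}\psi_{k+1,k}^{-2}. \tag{4}$$
Take a minor attaining $\psi_{i+1,j-1}$, and add row $i$ and column $j$ to it. The new minor is affine in $Z_{ij}$, with slope $\pm\psi_{i+1,j-1}$. Therefore
$$\rho_{ij}\le\frac1{\max\{1,|Z_{ij}-z_{ij}|\}},$$
where $z_{ij}$ depends only on entries $Z_{i'j'}$ with $i'-j'>i-j$.

The sum of this bound over the integers $|Z_{ij}|\le C/\delta$ is at most $C\log(1/\delta)$, whatever $z_{ij}$ is. Summing over the entries in order of increasing $i-j$, we get $\sum_Z\prod_{i>j}\rho_{ij}\le C\log^q(1/\delta)$. Together with (3) and (4), this proves the lemma. ∎

We now count parameters. The usual covering bounds lose constant factors in the number of parameters, so we use transcendence degree instead. The first part of the proof is a case of Abhyankar's inequality [Abh56].

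**Lemma A.5 (Large fibres).** *Let $S<N$, and let $E\subset(0,1)\times\mathbb R^S\times\mathbb R^N$ be semialgebraic over $\mathbb Q$. Let $t^*\in\mathbb R^N$ have algebraically independent coordinates. Suppose that $(\delta_l,\omega_l,t^*)\in E$ and $\delta_l\to0$. Then there are a set $I$ of $N-S$ coordinates and an open cube $U\subset\mathbb R^I$ such that, for infinitely many $l$, the projection of $\{t:(\delta_l,\omega_l,t)\in E\}$ to $\mathbb R^I$ contains $U$.*

*Proof.* Fix a non-principal ultrafilter on the indices $l$. Let $\delta,\omega$ be the classes of the two sequences in the ultrapower of $\mathbb R$, and put $\mathbb K=\mathbb Q(\delta,\omega)$. The standard parts of the finite elements of $\mathbb K$ form a field $\Bbbk\subset\mathbb R$.

The transcendence degree of $\Bbbk$ over $\mathbb Q$ is at most $S$. Indeed, that of $\mathbb K$ is at most $S+1$, so any finite $a_1,\dots,a_{S+1}\in\mathbb K$ satisfy $P(\delta,a)=0$ for some non-zero rational polynomial $P$. After dividing by a power of the first variable, we may assume $P(0,\cdot)\ne0$. Taking standard parts gives a non-trivial relation between the standard parts of the $a_i$.

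Consequently, some $N-S$ coordinates $t^*_I$ are algebraically independent over $\Bbbk$. By the Tarski–Seidenberg theorem, membership of $y\in\mathbb R^I$ in the projected fibre is decided by the signs of finitely many rational polynomials $P(\delta_l,\omega_l,y)$.

Consider each $P(\delta,\omega,\cdot)\in\mathbb K[y]$. If it is not zero, divide it by a coefficient of largest absolute value and take standard parts. The result is a non-zero polynomial over $\Bbbk$. It does not vanish at $t_I^*$, so it is bounded away from zero on a cube $U$ around $t_I^*$. We take the same $U$ for all the polynomials.

Thus, for a set of indices $l$ in the ultrafilter, every $P(\delta_l,\omega_l,\cdot)$ is identically zero or has constant non-zero sign on $U$. The projected fibre contains $t_I^*$, so it contains $U$. ∎

**Lemma A.6.** *Let $e=2q-S>0$ and $\beta=\delta^{e/9}$. There are $\theta,\theta'\in\Theta$ such that, for all small $\delta$, condition (2) holds for $u=u_\theta$, $v=v_{\theta'}$ and every $w\in\mathcal N_S$.*

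*Proof.* Choose $t^*=(\theta,\theta')\in\Theta^2$ with algebraically independent coordinates, and suppose that (2) fails along a sequence $\delta_l\to0$. Networks with at most $S$ weights have finitely many wiring diagrams. We may therefore assume that all the counterexamples $w_{\omega_l}$ share one diagram, with parameters $\omega_l\in\mathbb R^S$.

Let $E$ be the set of $(\delta,\omega,t)$ for which (2) fails, with $t\in\Theta^2$ and $\delta$ below a small rational number. This set is semialgebraic over $\mathbb Q$. Indeed, splitting by activation patterns expresses every inner product involved as a finite sum of integrals of polynomials over bounded polyhedra. The coefficients of the integrands and of the defining inequalities are polynomial in $(\delta,\omega,t)$. Such an integral is semialgebraic in these coefficients: for each combinatorial type, find the vertices by Cramer's rule, triangulate, and integrate over the simplices.

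Apply Lemma A.5 with $N=2q$, so that $|I|=e$. At least $e/2$ of the coordinates in $I$ belong to the same bump, say the first. Take a grid of step $\delta$ in these coordinates inside $U$, and lift each grid point to the fibre. For arbitrarily small $\delta$, this gives one network $w$ and a $\delta$-separated set $\Theta'$ of size $J\ge c\delta^{-e/2}$ such that
$$|\langle w,u_\vartheta\rangle|>\beta\kappa\|w\|\qquad\text{for all }\vartheta\in\Theta'.$$

We finish with an $L_2$ overlap argument in the manner of Córdoba [Cór77]. Sum these inequalities with the appropriate signs, and note that the bumps are non-negative. Two applications of Cauchy–Schwarz and Lemma A.4 give
$$J^2\beta^2\kappa^2\le\sum_{\vartheta,\vartheta'\in\Theta'}\langle u_\vartheta,u_{\vartheta'}\rangle\le CJ^{3/2}\kappa^2\log^{q/2}(1/\delta).$$
Hence $\delta^{4e/9}\le C\delta^{e/2}\log^q(1/\delta)$, which is false for small $\delta$. ∎

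**Proof of Theorem 3.2.** Choose $\delta$ so that $n\beta^2\kappa^2=2^{-11}$. With $r=m(m+5)/2$ we have $\kappa^2=c_m\delta^r$, so $\beta\le Cn^{-e/(9r+2e)}$. For large $n$, Lemmas A.3 and A.6 give
$$\mathcal R_n\ge\beta\kappa^2=\frac{2^{-11}}{n\beta}\ge c\,n^{-1+e/(9r+2e)} .$$
Finally, $9r+2e\le6.5m^2+20.5m\le17m^2$ for $m\ge2$. ∎

**Proof of Corollary 3.3.** For a fixed class $\mathcal F(L,\mathbf p,s')$, the exact $Star_1$ estimator has expected excess risk $O(\log n/n)$ [LRS15; ZL22, Theorem 3.1]. It lies in $\mathcal N_{2s'}$, because the convex weights can be absorbed into the output layers. With Theorem 3.1, this gives $\Gamma\le\min\{s,\nu(p)\}\le M+O(\sqrt M)$.

For the lower bound we may assume that $M$ is large. Let $m\le p$ be the largest integer with $\nu(m)\le s$. Theorem 3.2 with $L=3$ and $s'=\nu(m)$ gives
$$\Gamma\ge m(m-1)-\nu(m)=m^2/2-O(m).$$
Either $m=p$ or $s<\nu(m+1)$, and in both cases $m^2/2=M-O(\sqrt M)$. ∎

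### A.4 The number of neurons

The obstruction here is related to the one for networks of width $p$ in [HS17]: a network with $p$ neurons cannot be localized.

**Proof of Theorem 3.4.** Let $u,v$ be the bumps above with $m=p$, $\theta=0$ and $\delta=\rho:=1/32$. They are supported in the balls of radius $\rho$ around $z$ and $z'$. The concentric balls of radius $3\rho$ are disjoint and lie in the cube.

Let $b\in\mathcal V_p$, and order its neurons topologically. Choose a direction orthogonal to the input weight vectors of the first $p-1$ neurons. These neurons are constant along every line in that direction, so $b$ has at most one kink on each such line.

Take such a line that meets $B(z,\rho)$, and parametrize it by signed distance $t$ from its point closest to $z$. The segments $\rho<|t|<2\rho$ lie in $B(z,3\rho)\setminus B(z,\rho)$. Every point of $[-\rho,\rho]$ lies in an affine piece of $b$ that contains one of these two segments. Hence $\int_{|t|\le\rho}b^2\le C\int_{\rho<|t|<2\rho}b^2$. By Fubini's theorem,
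$$\int_{B(z,\rho)}b^2\le C\int_{B(z,3\rho)\setminus B(z,\rho)}b^2, \tag{5}$$
and the same holds around $z'$.

Give $X$ density $\tau<1$ on the two small balls, and constant density, necessarily at least one, on the rest of the cube. Then $\kappa^2=c\tau$. If $w=\alpha v+b$, then $w=b$ on $B(z,3\rho)$, and (5) gives $|\langle w,u\rangle|\le C\tau\|w\|$. The case $w=\alpha u+b$ is symmetric. Thus (2) holds with $\beta=C\sqrt\tau$.

Take $\tau=c'n^{-1/2}$ with $c'$ small. Lemma A.3 gives $\mathcal R_n\ge\beta\kappa^2\ge c\,n^{-3/4}$. ∎
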